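\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Strong convergence to the essential Lagrange multiplier]
{On strong convergence to the essential Lagrange multiplier in the augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:}\hspace*{10pt}
For a strongly convex problem $\min\theta(u)$ s.t.\ $Su\in K$ in Hilbert spaces, Tan showed that the multipliers of the classical augmented Lagrangian method, tested against the range of $S$, converge to the essential Lagrange multiplier whenever it exists. We determine when their projections onto the closure of the range converge to it in norm. For equality constraints we give a necessary and sufficient condition on the spectrum of $SS^*$ and the modulus of continuity $\omega$ of the gradient of $\theta$. For operators such as the inverse Laplacian, the condition is the divergence of $\int_0^1 r^{-1}\log^{-2}(1+\omega(r)/r)\,dr$. Thus the modulus $r\exp(\log^p(1/r))$ guarantees norm convergence exactly when $p\le 1/2$, and no H\"older exponent below one does. If $K$ may be any closed convex set, norm convergence is guaranteed exactly when $S$ has closed range. The same integral gives the sharp form of the evenness criterion for strong convergence of the proximal point algorithm.

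{\bf Keywords:}\hspace*{10pt} Essential Lagrange multiplier, augmented Lagrangian method, proximal point algorithm, strong convergence, modulus of continuity.

\section{Introduction}

The augmented Lagrangian method (ALM) of Hestenes and Powell \cite{Hes,Pow} computes a solution of a constrained problem together with its multiplier. In infinite-dimensional spaces these two outputs behave differently. The primal iterates converge in norm under mild assumptions, whereas a multiplier may not exist, and the general theory gives only weak convergence when it does.

We consider the problem
\begin{equation}\label{eq:P}
\min\theta(u)\quad\mbox{s.t.}\ \ Su\in K .
\end{equation}
Here $S:\cU\to\cX$ is a bounded linear operator between real Hilbert spaces, and $K$ is a closed convex set that meets the range $R(S)$. Throughout, $\theta$ is continuously Fr\'echet differentiable and, for some $c_0>0$,
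\begin{equation}\label{eq:sc}
\ip{D\theta(u)-D\theta(v)}{u-v}\ge c_0\|u-v\|^2\quad\forall\ u,v\in\cU .
\end{equation}
Let $u^*$ be the solution of \eqref{eq:P}, and let $P$ be the orthogonal projection onto $\overline{R(S)}$. Given $\beta>0$ and $\lambda^0\in\cX$, the ALM reads
\begin{equation}\label{eq:ALM}
\left\{
\begin{aligned}
(u^k,\zeta^k)&=\arg\min_{u\in\cU,\,\zeta\in K}\ \theta(u)+\ip{\lambda^{k-1}}{Su-\zeta}+\frac\beta2\|Su-\zeta\|^2,\\
\lambda^k&=\lambda^{k-1}+\beta(Su^k-\zeta^k).
\end{aligned}\right.
\end{equation}

\begin{definition}[Tan \cite{Tan}]
Suppose that $D\theta(u^*)+S^*\lambda=0$. Then $\lambda$ is a \emph{proper Lagrange multiplier} if $\ip{\lambda}{\zeta-Su^*}\le0$ for all $\zeta\in K$. It is the \emph{essential Lagrange multiplier}, written $\lambda^*$, if $\lambda\in\overline{R(S)}$ and the same inequality holds for all $\zeta\in\overline{K\cap R(S)}$.
\end{definition}

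Tan proved that $\ip{\lambda^k}{Sv}\to\ip{\lambda^*}{Sv}$ for every $v\in\cU$ if $\lambda^*$ exists, and that $\lambda^*$ exists if $P\lambda^k$ converges weakly (cf.\ \cite[Section 3.3]{Tan}). Neither statement says that the error $\|P\lambda^k-\lambda^*\|$ becomes small. This leads to the following questions.
\begin{itemize}
\item For equality constraints, which operators and objectives guarantee that $P\lambda^k\to\lambda^*$ in norm whenever $\lambda^*$ exists?
\item Which operators guarantee this for all constraint sets?
\end{itemize}

The first answer involves both the spectrum of $SS^*$ and the smoothness of $\theta$. By a \emph{modulus} we mean a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. In view of \eqref{eq:sc}, the last inequality is only a normalization. Put
\begin{equation}\label{eq:psi}
\psi(s)=\int_0^s\omega^{-1}(r)\,dr ,
\end{equation}
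and let $\Sigma$ be the set of nonzero points in the spectrum of $(SS^*)^{1/2}$. For $\eps\in(0,1]$ and $s\in\Sigma$ define
\begin{equation}\label{eq:L}
I_s=\Big(\log_2\frac1{s^2},\ \log_2\frac1{\psi(\eps s)}\Big),\qquad
L_\eps(t)=\sup_{s\in\Sigma}\ \operatorname{dist}(t,\mathbb R\setminus I_s),
\end{equation}
with $L_\eps=0$ if $S=0$. The function $L_\eps$ is finite and $1$-Lipschitz. It measures how deeply the intervals $I_s$ cover the point $t$. Our condition is
\begin{equation}\label{eq:C}
\int_0^\infty\frac{dt}{1+L_\eps(t)^2}=\infty\quad\forall\ \eps\in(0,1].
\end{equation}

\begin{theorem}\label{thm:main}
Let $K=\{b\}$ with $b\in R(S)$, let $\omega$ be a modulus, and let $\beta>0$ and $\lambda^0\in\cX$ be arbitrary.
\begin{enumerate}[(1)]
\item Suppose that \eqref{eq:C} holds, and that $\|D\theta(u)-D\theta(u^*)\|\le C\omega(\|u-u^*\|)$ for some $C$ and all $u$ near $u^*$. If $\lambda^*$ exists, then $\|P\lambda^k-\lambda^*\|\to0$.
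\item Suppose that \eqref{eq:C} fails. Then there is an objective $\theta$ satisfying \eqref{eq:sc} and, for some $C$,
\begin{equation}\label{eq:class}
\|D\theta(u)-D\theta(v)\|\le C\omega(\|u-v\|)\quad\forall\ u,v\in\cU,
\end{equation}
such that $\lambda^*$ exists and $\|P\lambda^k-\lambda^*\|\ge1/2$ for all $k$.
\end{enumerate}
\end{theorem}

We say that $S$ has \emph{no large spectral gaps} if there is $\gamma\in(0,1)$ such that $\Sigma$ meets $[\gamma s,s]$ for all small $s>0$. Every compact operator with singular values of exact order $n^{-a}$, $a>0$, has this property. Integration on $L^2(0,1)$ and the inverse Dirichlet Laplacian on a bounded domain are examples.

\begin{corollary}\label{cor:main}
Condition \eqref{eq:C} holds for every $S$ if
\begin{equation}\label{eq:D}
\int_0^1\frac{dr}{r\,\log^2\big(1+\omega(r)/r\big)}=\infty .
\end{equation}
If $S$ has no large spectral gaps, then \eqref{eq:C} and \eqref{eq:D} are equivalent.
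\end{corollary}

If $\omega(r)=r\exp(\log^p(1/r))$ near zero, with $0<p<1$, then \eqref{eq:D} holds exactly when $p\le1/2$. So the threshold lies strictly between log-Lipschitz and H\"older continuity of $D\theta$.

The next theorem answers the second question.

\begin{theorem}\label{thm:range}
If $R(S)$ is closed, then $\|P\lambda^k-\lambda^*\|\to0$ for all $K$, $\theta$, $\beta$ and $\lambda^0$. If $R(S)$ is not closed, then each of the following occurs for every $\beta>0$, with $\lambda^0=0$.
\begin{enumerate}[(a)]
\item $K=\{0\}$, $D\theta$ is uniformly continuous, $\lambda^*$ exists, and $P\lambda^k$ converges to $\lambda^*$ weakly but not strongly.
\item $K$ is compact, $\theta(u)=\frac12\|u-w\|^2$ for some $w$, a proper multiplier exists, and $P\lambda^k$ converges to $\lambda^*$ weakly but not strongly.
\item $K$ is a line, $\theta(u)=\frac12\|u-w\|^2$ for some $w$, $\lambda^*$ exists, and $\|P\lambda^k\|\to\infty$.
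\end{enumerate}
\end{theorem}

The proofs use Rockafellar's interpretation of the ALM as the proximal point algorithm for the dual problem \cite{Roc2}. Call $d:\cX\to[0,\infty]$ \emph{admissible} if it is convex and lower semicontinuous and $d(0)=0$. A \emph{proximal sequence} of $d$, with a fixed step $\beta>0$, is a sequence with $x^{k-1}-x^k\in\beta\,\partial d(x^k)$ for all $k\ge1$. Such a sequence converges weakly to a minimizer of $d$ (cf.\ \cite{Roc1}). Our method also determines how much asymmetry of $d$ is compatible with a guarantee of strong convergence.

\begin{theorem}\label{thm:even}
A modulus $\omega$ satisfies \eqref{eq:D} if and only if the following holds in every real Hilbert space: whenever $d$ is admissible and, for some $\alpha>0$,
\begin{equation}\label{eq:even}
d(-\alpha x)\le\omega(d(x))\quad\mbox{for all $x$ with $d(x)<\infty$},
\end{equation}
every proximal sequence of $d$ converges strongly.
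\end{theorem}

The closest earlier positive results concern symmetric functions. Strong convergence for even $d$ is due to Bruck \cite{Bru} for the gradient flow and to Br\'ezis and Lions \cite{BL} for proximal sequences. Okochi \cite{Oko} relaxed evenness, for the flow, to inequalities of the type $d(-\alpha x)\le d(x)$. This is the case $\omega(r)=r$ of \eqref{eq:even}, and in the ALM it corresponds to a Lipschitz gradient. On the negative side, Baillon \cite{Bai} and G\"uler \cite{Gul} found flows and proximal sequences that converge only weakly. Further examples come from Hundal's work on alternating projections (cf.\ \cite{BMR,Hun}). We borrow from these constructions the idea of turning slowly through successive coordinate planes. To our knowledge, the boundary between the positive and the negative results had not been located.

For $K=\{b\}$, the existence of $\lambda^*$ is the source condition of regularization theory, in which the ALM is studied in \cite{FS}. The ALM with unbounded multipliers is analysed in \cite{ACT}. The recent preprint \cite{EMM} also concerns essential multipliers. We have not seen its full text, and we claim no priority for the elementary parts of Theorem \ref{thm:range}, namely the closed range case and (c).

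Section \ref{sec:prox} contains two lemmas on proximal sequences, one for proving convergence and one for excluding it. Theorem \ref{thm:main} and Corollary \ref{cor:main} are proved in Section \ref{sec:eq}, Theorem \ref{thm:range} in Section \ref{sec:K}, and Theorem \ref{thm:even} in Section \ref{sec:even}. Section \ref{sec:con} concludes. Appendix \ref{app} verifies the smoothness of the objective in the counterexample.

We use standard facts of convex analysis from \cite{BC}. The Fenchel conjugate of $\phi$ is $\phi^*$, and $r_+=\max\{r,0\}$. We write $E(\cdot)$ for the spectral measure of $(SS^*)^{1/2}$, so that $E(\Sigma)=P$.

\section{The multipliers as a proximal sequence}\label{sec:prox}

\subsection{Preliminary facts}
The optimality conditions for \eqref{eq:ALM} are
\begin{equation}\label{eq:opt}
D\theta(u^k)+S^*\lambda^k=0,\qquad \ip{\lambda^k}{\zeta-\zeta^k}\le0\quad\forall\ \zeta\in K .
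\end{equation}
We need two results of Tan (cf.\ \cite[Section 3.1 and Appendix A]{Tan}).
\begin{itemize}
\item[(T1)] The essential multiplier is unique. It exists if and only if $D\theta(u^*)\in R(S^*)$, and this is always so when $R(S)$ is closed.
\item[(T2)] Whether or not a multiplier exists, $u^k\to u^*$ in norm, and $\limsup_k\ip{\lambda^k}{\zeta-Su^*}\le0$ for every $\zeta\in K$.
\end{itemize}
By (T2) and \eqref{eq:opt}, every weak cluster point of $\{\lambda^k\}$ is a proper multiplier. Moreover, if $\lambda^*$ exists, then
\begin{equation}\label{eq:Sstar}
S^*(P\lambda^k-\lambda^*)=D\theta(u^*)-D\theta(u^k)\to0 .
\end{equation}
In that case $P\lambda^k\rightharpoonup\lambda^*$ as soon as $\{P\lambda^k\}$ is bounded.

\begin{lemma}[cf.\ \cite{Roc2}]\label{lem:dual}
Let $\bar\lambda$ be a proper multiplier, and put
\begin{gather*}
\vartheta(e)=\theta(u^*+e)-\theta(u^*)-\ip{D\theta(u^*)}{e},\qquad
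\sigma(\lambda)=\sup_{\zeta\in K}\ip{\lambda}{\zeta-Su^*},\\
d(x)=\vartheta^*(-S^*x)+\sigma(\bar\lambda+x).
\end{gather*}
Then $d$ is admissible, $x^k=\lambda^k-\bar\lambda$ is a proximal sequence of $d$, and
\begin{equation}\label{eq:primal}
\frac{c_0}2\|u^k-u^*\|^2\le d(x^k)\quad\forall\ k\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Both terms of $d$ are convex, lower semicontinuous and nonnegative, and they vanish at $x=0$. Let $e^k=u^k-u^*$. By \eqref{eq:opt}, $D\vartheta(e^k)=-S^*x^k$ and $\zeta^k-Su^*\in\partial\sigma(\lambda^k)$. Hence $\zeta^k-Su^k\in\partial d(x^k)$. Finally, strong convexity gives
\[
\vartheta^*(-S^*x^k)=\vartheta(0)-\vartheta(e^k)+\ip{D\vartheta(e^k)}{e^k}\ge\frac{c_0}2\|e^k\|^2 .\qedhere
\]
\end{proof}

Suppose that $K=\{b\}$ and that $\lambda^*$ exists. Then $\sigma=0$, and $\bar\lambda=\lambda^*+(I-P)\lambda^0$ is a proper multiplier. With this choice,
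\begin{equation}\label{eq:xk}
d(x)=\vartheta^*(-S^*x),\qquad
x^k=P\lambda^k-\lambda^*=x^0+\beta S\sum_{n=1}^k(u^n-u^*).
\end{equation}

In the rest of this section, $\{x^k\}$ is a proximal sequence of an arbitrary admissible $d$, and $d_k=d(x^k)$. The subgradient inequality gives, for every $y$,
\begin{equation}\label{eq:basic}
\|x^k-y\|^2+\|x^k-x^{k-1}\|^2+2\beta d_k\le\|x^{k-1}-y\|^2+2\beta d(y).
\end{equation}
The choices $y=0$ and $y=x^{k-1}$ show that $\|x^k\|$ and $d_k$ are nonincreasing, and that
\begin{equation}\label{eq:energy}
\sum_{k\ge1}\big(\|x^k-x^{k-1}\|^2+2\beta d_k\big)\le\|x^0\|^2,\qquad
\|x^k-x^{k-1}\|^2\le\beta(d_{k-1}-d_k).
\end{equation}

\begin{remark}
In particular, $\{\lambda^k\}$ is bounded whenever a proper multiplier exists. The example in \cite[Section 3.3]{Tan} asserts the contrary. However, its iteration matrix has the eigenvalues $1$ and $(1+5\beta)^{-1}$, so its multipliers converge.
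\end{remark}

\subsection{Motion between sublevel sets}
For $j\ge0$ let
\[
k_j=\min\{k\ge1:\ d_k\le2^{-j}\},\qquad z_j=x^{k_j}.
\]
Following a trajectory level by level is familiar from finite length arguments (cf.\ \cite{BDLM}). Here the length may be infinite, but the increments are always square summable.

\begin{lemma}\label{lem:level}
Let $a>0$ and let $N_j$ be positive integers. Suppose that the set $\{z_i:|i-j|\le N_j\}$ has diameter at least $a$ for all large $j$ with $N_j\le j/2$. Then $\sum_jN_j^{-2}<\infty$.
\end{lemma}

\begin{proof}
Put $\Delta_j=\|z_{j+1}-z_j\|$ for $j\ge0$ and $\Delta_j=0$ for $j<0$. Suppose that $k_{j+1}>k_j$, and let $l=k_{j+1}-1$. Then $2^{-j-1}<d_k\le2^{-j}$ for $k_j\le k\le l$. The Cauchy--Schwarz inequality and the second part of \eqref{eq:energy} give
\[
\|x^l-x^{k_j}\|^2\le(l-k_j)\,\beta2^{-j}\le2\beta\sum_{k_j<k\le l}d_k .
\]
Hence
\[
\Delta_j^2\le4\beta\sum_{k_j<k\le l}d_k+2\|x^{l+1}-x^l\|^2 ,
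\]
and $\sum_j\Delta_j^2\le2\|x^0\|^2$ by \eqref{eq:energy}. The Hardy--Littlewood maximal operator is bounded on $\ell^2(\mathbb Z)$ (cf.\ \cite{HL}), so the sequence
\[
\Delta_j^*=\sup_{N\ge0}\frac1{2N+1}\sum_{|i-j|\le N}\Delta_i
\]
is square summable as well. For large $j$, either $N_j>j/2$ or $a\le3N_j\Delta_j^*$. In both cases $1/N_j\le2/j+3\Delta_j^*/a$.
\end{proof}

\subsection{Following a path on the unit sphere}
The next lemma keeps a proximal sequence away from zero without computing it.

\begin{lemma}\label{lem:follow}
Let $M\ge1$. Suppose that unit vectors $y_m$ and numbers $\nu_m\ge0$ satisfy
\begin{equation}\label{eq:switch}
\ip{x}{y_m-y_{m+1}}\le\frac{\beta2^m}{16}\,d(x)+\nu_m\quad\forall\ x\in\cX,\ m\ge M .
\end{equation}
Then, for all $m\ge M$,
\[
\|x^{2^m}-y_m\|^2\le\|x^0-y_M\|^2+\frac18\|x^0\|^2+2\sum_{l\ge M}\big(\beta2^ld(y_l)+\nu_l\big).
\]
\end{lemma}

\begin{proof}
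Denote the left-hand side by $D_m$. By \eqref{eq:basic}, $D_M\le\|x^0-y_M\|^2+2\beta2^Md(y_M)$. Since $\|y_m\|=\|y_{m+1}\|$, the same inequality gives
\[
\begin{aligned}
D_{m+1}&\le\|x^{2^m}-y_{m+1}\|^2+2\beta2^md(y_{m+1})\\
&=D_m+2\ip{x^{2^m}}{y_m-y_{m+1}}+2\beta2^md(y_{m+1}).
\end{aligned}
\]
Insert \eqref{eq:switch} and sum over $m$. The claim follows because $d_k$ is nonincreasing, so that $\beta\sum_{m\ge1}2^md_{2^m}\le2\beta\sum_{k\ge1}d_k\le\|x^0\|^2$.
\end{proof}

\section{Equality constraints}\label{sec:eq}

We first show that, when $d(x^k)$ reaches the level $2^{-t}$, the error is concentrated on those $s\in\Sigma$ for which $t\in I_s$. An error that does not tend to zero must therefore keep moving through the spectrum, and Lemma \ref{lem:level} limits its speed. We then construct such a motion whenever \eqref{eq:C} fails.

\subsection{Proof of Theorem \ref{thm:main}(1)}
We use the notation \eqref{eq:xk} and may assume $C\ge1$. Suppose that $\|x^k\|$ decreases to $\varrho>0$. If $d_k=0$ for some $k\ge1$, then $u^k=u^*$ by \eqref{eq:primal}, and $x^k=0$ by \eqref{eq:Sstar}. So all $d_k$ are positive, and $k_j\to\infty$. Put $\eps=\min\{1,\varrho/(8C)\}$ and
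\[
W_j=\{s\in\Sigma:\ j\in I_s\}=\{s\in\Sigma:\ 2^{-j/2}<s<\psi^{-1}(2^{-j})/\eps\}.
\]
We claim that
\begin{equation}\label{eq:window}
\|z_j-E(W_j)z_j\|\le\varrho/4\quad\mbox{for all large } j .
\end{equation}

We begin with the spectrum above $W_j$. For small $e$ we have $\vartheta(e)\le C\int_0^{\|e\|}\omega$. Given a small $v\ne0$, test the supremum defining $\vartheta^*(v)$ with $e=\tau v/\|v\|$, where $\tau=\omega^{-1}(\|v\|/C)$. The equality case of Young's inequality gives
\[
\vartheta^*(v)\ge\tau\|v\|-C\int_0^\tau\omega=C\psi(\|v\|/C)\ge\psi(\|v\|/C).
\]
By \eqref{eq:Sstar}, this applies to $v=-S^*z_j$ for large $j$. Thus $\|S^*z_j\|\le C\psi^{-1}(2^{-j})$, and
\[
\big\|E\big([\psi^{-1}(2^{-j})/\eps,\infty)\big)z_j\big\|\le C\eps\le\varrho/8 .
\]

For the spectrum below $W_j$, let $E_j=E([0,2^{-j/2}])$. Then $\|E_jS\|\le2^{-j/2}$. Also $E_jx^0\to0$, because $x^0\in\overline{R(S)}$. By \eqref{eq:xk} and \eqref{eq:primal},
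\[
\|E_jz_j\|\le\|E_jx^0\|+\beta\sqrt{2/c_0}\,\sum_{k=1}^{k_j}2^{-j/2}\sqrt{d_k}.
\]
Since $d_k>2^{-j}$ for $1\le k<k_j$, the last sum is at most
\[
2^{-j}+\sum_{k\ge1}\min\big\{d_k,\ 2^{-j/2}\sqrt{d_k}\big\}.
\]
This tends to zero by \eqref{eq:energy} and dominated convergence, which proves \eqref{eq:window}.

Now let $N_j=\lfloor L_\eps(j)\rfloor+1$. No interval $I_s$ contains both $j-N_j$ and $j+N_j$, so $W_{j-N_j}$ and $W_{j+N_j}$ are disjoint. For large $j$ with $N_j\le j/2$, it follows from \eqref{eq:window} that
\[
\|z_{j-N_j}-z_{j+N_j}\|\ge\|E(W_{j-N_j})z_{j-N_j}\|-\|E(W_{j-N_j})z_{j+N_j}\|\ge\frac{3\varrho}4-\frac\varrho4 .
\]
Lemma \ref{lem:level} yields $\sum_jN_j^{-2}<\infty$. As $L_\eps$ is $1$-Lipschitz, the integral in \eqref{eq:C} is finite for this $\eps$, a contradiction. \qed

\subsection{A path through the spectrum}\label{sub:path}
Let $1\le t_1<t_2<\cdots$ be integers such that $n_i=t_{i+1}-t_i$ satisfies $\sum_i1/n_i<\infty$. Let $s_1\ge s_2\ge\cdots$ be points of $\Sigma$ tending to zero.

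For the distinct values $s$ of this sequence, choose pairwise disjoint open intervals $V_s$ with $s\in V_s\subset(s/2,2s)$, and a unit vector $f(s)$ in the range of $E(V_s)$. Put
\[
f_i=f(s_i),\qquad g_i=S^*\int_{V_{s_i}}r^{-2}\,dE(r)f_i .
\]
Then $Sg_i=f_i$ and $\|g_i\|\le2/s_i$. If $s_i\ne s_j$, then $f_i\perp f_j$ and $g_i\perp g_j$.

For $t_i\le m\le t_{i+1}$, put $y_m=f_i$ if $s_{i+1}=s_i$. Otherwise call $i$ a \emph{turning index}, and put
\[
y_m=\cos\Big(\frac{\pi(m-t_i)}{2n_i}\Big)f_i+\sin\Big(\frac{\pi(m-t_i)}{2n_i}\Big)f_{i+1}.
\]
Let $\delta_m=\|y_m-y_{m+1}\|$ and $a_m=(y_m-y_{m+1})/\delta_m$, with $a_m=0$ if $\delta_m=0$.

\begin{lemma}\label{lem:path}
The $y_m$ are unit vectors in $R(S)$, and $\|S^*y_m\|\le2s_i$ for $m\ge t_i$. Moreover,
\begin{equation}\label{eq:contr}
\ip{y_m}{a_l}\le0\quad(l<m),\qquad \ip{y_m}{a_l}\le\delta_m+\dots+\delta_l\quad(l\ge m),
\end{equation}
and, for every $M\ge t_1$,
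\begin{equation}\label{eq:double}
\sum_{m\ge M}\sum_{l\ge m}2^{m-l}(\delta_m+\dots+\delta_l)^2\le12\sum_{m\ge M}\delta_m^2<\infty .
\end{equation}
\end{lemma}

\begin{proof}
The first assertions follow from the choice of the $f_i$. For the first inequality in \eqref{eq:contr}, we may assume that $t_i\le l<t_{i+1}$ with $i$ a turning index. If $l<m\le t_{i+1}$, then $y_l,y_{l+1},y_m$ lie in this order on a quarter circle, and the inequality follows. If $m>t_{i+1}$, then $y_m\perp f_i$ and $\ip{y_m}{f_{i+1}}\ge0$, while the coefficient of $f_{i+1}$ in $a_l$ is negative. This proves the first inequality. In particular $\ip{y_{l+1}}{a_l}\le0$, so $\ip{y_m}{a_l}\le\|y_m-y_{l+1}\|$, which gives the second.

Since $\delta_m\le\pi/(2n_i)$ for $t_i\le m<t_{i+1}$, we have $\sum_m\delta_m^2<\infty$. By the Cauchy--Schwarz inequality, the terms in \eqref{eq:double} with $l-m=p$ contribute at most $2^{-p}(p+1)^2\sum_{m\ge M}\delta_m^2$. Finally, $\sum_{p\ge0}2^{-p}(p+1)^2=12$.
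\end{proof}

The first inequality in \eqref{eq:contr} says that the path is self-contracted in the sense of \cite{DLS}.

\subsection{The construction of the dual function}
In this subsection $\psi$ may be any convex increasing bijection of $[0,\infty)$, and $L_\eps$ is defined from it by \eqref{eq:L}. We assume that the integral in \eqref{eq:C} is finite for some $\eps\in(0,1]$, which we fix.

\begin{lemma}\label{lem:chain}
The sequences $\{t_i\}$ and $\{s_i\}$ of Section \ref{sub:path} can be chosen so that
\begin{equation}\label{eq:chain}
s_{i+1}^2\ge2^{-t_i}\quad\forall\ i,\qquad\sum_i2^{t_{i+1}}\psi(\eps s_i)<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Write $L=L_\eps$. Since $L$ is Lipschitz and the integral is finite, $L(t)\to\infty$ as $t\to\infty$. Choose an integer $t_1\ge1$ with $L\ge4$ on $[t_1,\infty)$, and define
\[
\ell_i=L(t_i),\qquad n_i=\lfloor\ell_i/4\rfloor,\qquad t_{i+1}=t_i+n_i .
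\]
On $[t_i,t_{i+1}]$ we have $\frac34\ell_i\le L\le\frac54\ell_i\le10n_i$. This interval therefore contributes at least $1/(101n_i)$ to the integral, and $\sum_i1/n_i<\infty$.

The supremum defining $L(t_i)$ may be restricted to the compact set $\Sigma\cap[2^{-t_i/2},\infty)$, so it is attained at some $s_i$. Then $(t_i-\ell_i,t_i+\ell_i)\subset I_{s_i}$. Since $\ell_{i+1}\ge n_i$ and $\ell_i\ge2n_i$, we get
\[
s_{i+1}^2\ge2^{-t_{i+1}+\ell_{i+1}}\ge2^{-t_i},\qquad
\psi(\eps s_i)\le2^{-t_i-\ell_i}\le2^{-t_{i+1}}2^{-n_i}.
\]
As $2^{-n_i}\le1/n_i$, this proves \eqref{eq:chain}. It also shows that $s_i\to0$.

It remains to prove that $s_{i+1}\le s_i$. Otherwise $I_{s_i}=(A,B)$ and $I_{s_{i+1}}=(A',B')$ with $A'<A$ and $B'<B$. The maximality of $s_i$ at $t_i$ gives $\min\{t_i-A',B'-t_i\}\le t_i-A$, which forces $A+B'\le2t_i$. The maximality of $s_{i+1}$ at $t_{i+1}$ gives $\min\{t_{i+1}-A,B-t_{i+1}\}\le B'-t_{i+1}$, which forces $2t_{i+1}\le A+B'$. These inequalities contradict $t_i<t_{i+1}$.
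\end{proof}

\begin{proposition}\label{prop:dual}
There are vectors $h_l\in\cU$ with
\begin{equation}\label{eq:bessel}
\sum_l\ip{v}{h_l}^2\le16\|v\|^2\quad\forall\ v\in\cU
\end{equation}
and the following property. Let
\begin{equation}\label{eq:phi}
\phi(v)=\frac12\sum_l\ip{v}{h_l}_+^2+\psi\Big(\frac\eps2\|v\|\Big),\qquad d(x)=\phi(S^*x).
\end{equation}
For every $\beta>0$ there is a unit vector $x^0\in R(S)$ whose proximal sequence for $d$ satisfies $\|x^k\|\ge1/2$ for all $k$.
\end{proposition}

\begin{proof}
Take the path given by Lemma \ref{lem:chain}. If $i$ is a turning index and $t_i\le l<t_{i+1}$, write $a_l=\xi_lf_i+\eta_lf_{i+1}$ with $\xi_l^2+\eta_l^2=1$, and put
\[
h_l=2^{-l/2}(\xi_lg_i+\eta_lg_{i+1}).
\]
For all other $l\ge t_1$ put $h_l=0$. Then $Sh_l=2^{-l/2}a_l$. With $\hat g_i=g_i/\|g_i\|$, the first part of \eqref{eq:chain} gives, for each turning index $i$,
\[
\sum_{t_i\le l<t_{i+1}}\ip{v}{h_l}^2\le2^{1-t_i}\big(\ip{v}{g_i}^2+\ip{v}{g_{i+1}}^2\big)
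\le8\big(\ip{v}{\hat g_i}^2+\ip{v}{\hat g_{i+1}}^2\big).
\]
The distinct vectors $\hat g_i$ are orthonormal, and each of them occurs for at most two turning indices. Bessel's inequality now gives \eqref{eq:bessel}.

The function $d$ is admissible, and
\[
d(x)=\frac12\sum_{l\ge t_1}2^{-l}\ip{x}{a_l}_+^2+\psi\Big(\frac\eps2\|S^*x\|\Big).
\]
By Lemma \ref{lem:path} and the second part of \eqref{eq:chain},
\[
\sum_m2^md(y_m)\le6\sum_m\delta_m^2+\sum_i2^{t_{i+1}}\psi(\eps s_i)<\infty .
\]
Moreover,
\[
\ip{x}{y_m-y_{m+1}}=\delta_m\ip{x}{a_m}\le\delta_m\sqrt{2^{m+1}d(x)}
\le\frac{\beta2^m}{16}\,d(x)+\frac{8\delta_m^2}{\beta}.
\]
Apply Lemma \ref{lem:follow} with $\nu_m=8\delta_m^2/\beta$ and $x^0=y_M$. If $M$ is large, it gives $\|x^{2^m}-y_m\|^2\le1/4$ for all $m\ge M$. Since $\|x^k\|$ is nonincreasing, $\|x^k\|\ge1/2$ for all $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(2)}
Let $\psi$ again be given by \eqref{eq:psi}, and take $\phi$ and $x^0$ from Proposition \ref{prop:dual}. The following lemma is proved in Appendix \ref{app}.

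\begin{lemma}\label{lem:smooth}
The conjugate $\phi^*$ is finite and Fr\'echet differentiable on $\cU$, with $\phi^*(0)=0$ and $D\phi^*(0)=0$. It satisfies \eqref{eq:sc} with $c_0=1/17$ and \eqref{eq:class} with $C=8/\eps^2$.
\end{lemma}

Choose $u_0$ with $Su_0=b$, and put
\[
\lambda^*=P\lambda^0-x^0,\qquad\theta(u)=\phi^*(u_0-u)-\ip{\lambda^*}{Su-b}.
\]
Then $\theta$ satisfies \eqref{eq:sc} and \eqref{eq:class}, and $D\theta(u_0)+S^*\lambda^*=0$. So $u^*=u_0$, and $\lambda^*\in\overline{R(S)}$ is the essential multiplier. Furthermore $\vartheta(e)=\phi^*(-e)$, whence $\vartheta^*(-S^*x)=\phi(S^*x)$. By Lemma \ref{lem:dual} and \eqref{eq:xk}, $P\lambda^k-\lambda^*$ is the proximal sequence of Proposition \ref{prop:dual}. \qed

\subsection{Proof of Corollary \ref{cor:main}}
Let $r\in(0,1]$, $t=\log_2r^{-2}$ and $\kappa=\omega(r)/r\ge1$. If $t\in I_s$, then $\psi(\eps s)<r^2$, and Young's inequality gives
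\[
\eps sr\le\psi(\eps s)+r\omega(r)\le2\kappa r^2 .
\]
The distance from $t$ to the left endpoint of $I_s$ is $2\log_2(s/r)$. Hence $L_\eps(t)\le2\log_2(2\kappa/\eps)$. Changing the variable from $t$ to $r$ shows that \eqref{eq:D} implies \eqref{eq:C}.

Now suppose that $S$ has no large spectral gaps. Let $\bar s=r\kappa^{1/4}=\kappa^{-3/4}\omega(r)$, which tends to zero with $r$. For small $r$ choose $s\in\Sigma\cap[\gamma\bar s,\bar s]$. Since $\omega^{-1}$ is convex and vanishes at zero,
\[
\psi(s)\le\bar s\,\omega^{-1}(\bar s)\le r^2\kappa^{-1/2},\qquad s^2\ge\gamma^2r^2\kappa^{1/2}.
\]
Therefore $L_1(t)\ge(\frac12\log_2\kappa+2\log_2\gamma)_+$ for large $t$, and \eqref{eq:C} implies \eqref{eq:D}. \qed

\medskip
A sufficiently sparse spectrum restores strong convergence in H\"older classes.

\begin{example}
Let $S$ be the diagonal operator on $\ell^2$ with entries $2^{-q^n}$, where $q>1$. Let $\omega(r)=r+r^\alpha$ with $0<\alpha<1$. For fixed $\eps$, the intervals in \eqref{eq:L} are
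\[
\big(2q^n,\ (1+1/\alpha)q^n+O(1)\big).
\]
If $1+1/\alpha>2q$, then $L_\eps(t)\ge ct$ for some $c>0$ and all large $t$, so \eqref{eq:C} fails. Otherwise $L_\eps$ is bounded at the points $2q^n$, so \eqref{eq:C} holds. Thus strong convergence is guaranteed in the class \eqref{eq:class} if and only if $\alpha\ge1/(2q-1)$.
\end{example}

\begin{remark}
For $K=\{b\}$, the component $(I-P)\lambda^k$ is constant. If $\lambda^*$ does not exist, then $\{\lambda^k\}$ has no weak cluster point, by (T1) and (T2). So, under \eqref{eq:C} and \eqref{eq:class}, either $\lambda^*$ exists and $\lambda^k$ converges in norm, or $\|P\lambda^k\|\to\infty$.
\end{remark}

\section{General constraint sets}\label{sec:K}

We now prove Theorem \ref{thm:range}. If $R(S)$ is closed, then $\lambda^*$ exists by (T1), and $S^*$ is bounded below on $R(S)$. Strong convergence follows from \eqref{eq:Sstar}.

Suppose from now on that $R(S)$ is not closed, so that $\Sigma$ accumulates at zero. In (a) and (b) a proper multiplier exists. Hence $\{\lambda^k\}$ is bounded and $P\lambda^k\rightharpoonup\lambda^*$, and we only have to exclude strong convergence.

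\subsection{Proof of (a)}
Choose $1>s_1>s_2>\cdots$ in $\Sigma$ with $s_i\to0$, and put
\[
\chi(r)=\sum_{i\ge1}2^{-i}s_i^6\,(r-s_i)_+ .
\]
This is a convex increasing bijection of $[0,\infty)$ with $\chi(r)\le r$, so $\omega=\chi^{-1}$ is a modulus. We have $\psi(s_i)\le\chi(s_i)\le s_{i+1}^6$. Put $A_i=\log_2s_i^{-2}$. For $\eps=1$, the interval $I_{s_i}$ contains $(A_i,3A_{i+1})$. Hence $L_1(t)\ge t/2$ on each interval $[2A_i,2A_{i+1}]$. So \eqref{eq:C} fails, and Theorem \ref{thm:main}(2) applies. \qed

\subsection{Proof of (b)}
Use the path of Section \ref{sub:path} with $t_i=2^i$ and with a strictly decreasing sequence $\{s_i\}$ such that $\sum_i2^{t_{i+1}}s_i^2<\infty$. Then $\sum_m2^m\|S^*y_m\|^2<\infty$.

Let $n\ge2$ and $M=t_n$. Thus $y_M=f_n$, and $y_m\perp f_1$ for $m\ge M$. Define
\begin{gather*}
\lambda^*=-f_n-\tfrac12f_1,\qquad w_l=y_l-y_{l+1}-2\ip{y_l-y_{l+1}}{f_n}f_1\quad(l\ge M),\\
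K=\Big\{\frac{16}\beta\sum_{l\ge M}\tau_l2^{-l}w_l:\ 0\le\tau_l\le1\Big\},\qquad
\theta(u)=\frac12\|u-S^*\lambda^*\|^2 .
\end{gather*}
The set $K$ is compact and convex, contains $0$, and is orthogonal to $\lambda^*$. So $u^*=0$, and $\lambda^*$ is both a proper and the essential multiplier. Since $K\subset\overline{R(S)}$ and $\lambda^0=0$, we have $P\lambda^k=\lambda^k$. By Lemma \ref{lem:dual}, $x^k=\lambda^k-\lambda^*$ is a proximal sequence of
\[
d(x)=\frac12\|S^*x\|^2+\frac{16}\beta\sum_{l\ge M}2^{-l}\ip{x}{w_l}_+ .
\]
For $m\ge M$ we have $\ip{y_m}{w_l}=\delta_l\ip{y_m}{a_l}$. Lemma \ref{lem:path} therefore gives
\[
\beta\sum_{m\ge M}2^md(y_m)\le\frac\beta2\sum_{m\ge M}2^m\|S^*y_m\|^2+192\sum_{m\ge M}\delta_m^2 .
\]
Since $\ip{x}{f_1}=\ip{S^*x}{g_1}$, we also have
\[
\ip{x}{y_m-y_{m+1}}\le\ip{x}{w_m}_++2\delta_m\|g_1\|\,\|S^*x\|
\le\frac{\beta2^m}{16}\,d(x)+\frac{32\|g_1\|^2}{\beta}\,\delta_m^2 .
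\]
So Lemma \ref{lem:follow} applies, and the sum in its conclusion tends to zero as $n\to\infty$. Here $\|x^0-y_M\|^2=1/4$ and $\|x^0\|^2=5/4$. For large $n$ we obtain $\|x^{2^m}-y_m\|^2\le9/16$ for all $m\ge M$. Hence $\|\lambda^k-\lambda^*\|\ge1/4$ for all $k$. \qed

\subsection{Proof of (c)}
Choose $v\in\overline{R(S)}\setminus R(S)$, and let $K=\mathbb Rv$ and $\theta(u)=\frac12\|u-S^*v\|^2$. The feasible set is the kernel of $S$, so $u^*=0$ and $\lambda^*=v$. A proper multiplier $\bar\lambda$ would satisfy both $P\bar\lambda=v$ and $\ip{\bar\lambda}{v}=0$, which is impossible. Thus $\{\lambda^k\}$ has no weak cluster point. Since $\lambda^k\in\overline{R(S)}$, we conclude that $\|P\lambda^k\|\to\infty$. \qed

\section{Revisiting the evenness criterion}\label{sec:even}

We prove the two directions of Theorem \ref{thm:even} separately.

\subsection{Sufficiency}
Assume \eqref{eq:D} and \eqref{eq:even}. Let $\{x^k\}$ be a proximal sequence with weak limit $\bar x$, and let $\varrho=\lim_k\|x^k\|$. Suppose that the convergence is not strong, so that $\varrho>\|\bar x\|$. All $d_k$ are then positive, since otherwise the sequence would be eventually constant. Hence $k_j\to\infty$.

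If $d(-\alpha z)\le d_k$, the subgradient inequality gives $\ip{x^{k-1}-x^k}{-\alpha z-x^k}\le0$. Therefore
\begin{equation}\label{eq:refl}
\ip{x^k-x^{k-1}}{z}\le\frac1\alpha\ip{x^{k-1}-x^k}{x^k}\le\frac1{2\alpha}\big(\|x^{k-1}\|^2-\|x^k\|^2\big).
\end{equation}
This is the reflection argument of \cite{Bru,Oko}. In our setting it applies only to iterates that are sufficiently many levels apart.

Put $N_j=\lceil\log_2(1+2^j\omega(2^{-j}))\rceil$. Consider the indices $j$ with $N_j\le j/2$, and write $i=j-N_j$. For $1\le k<k_i$ we have
\[
d(-\alpha z_j)\le\omega(2^{-j})\le2^{-i}<d_k .
\]
Fix $n$. For large $j$, summing \eqref{eq:refl} with $z=z_j$ over $n<k<k_i$ gives
\[
\ip{x^{k_i-1}}{z_j}\le\ip{x^n}{z_j}+\frac1{2\alpha}\big(\|x^n\|^2-\varrho^2\big).
\]
As $j\to\infty$, we have $z_j\rightharpoonup\bar x$, and $z_i-x^{k_i-1}\to0$ by \eqref{eq:energy}. Letting $n\to\infty$ afterwards, we find $\limsup_j\ip{z_i}{z_j}\le\|\bar x\|^2$. Since $\|z_i\|,\|z_j\|\ge\varrho$, it follows that
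\[
\|z_{j-N_j}-z_j\|^2\ge\varrho^2-\|\bar x\|^2>0
\]
for all large $j$ with $N_j\le j/2$. Lemma \ref{lem:level} gives $\sum_jN_j^{-2}<\infty$. Since $\omega(r)/r$ is monotone, this contradicts \eqref{eq:D}. \qed

\subsection{Necessity}
Suppose that \eqref{eq:D} fails. Let $S$ be multiplication by the variable on $L^2(0,1)$, so that $\Sigma=(0,1]$. In place of \eqref{eq:psi}, take the convex increasing bijection $\psi(s)=\omega^{-1}(s^2)$. It satisfies $\psi(s)\le s^2$.

For large $t$ put $r=2^{-t}$ and $\kappa=\omega(r)/r$, and define $s\in\Sigma$ by $s^2=\omega(r\kappa^{-1/2})$. Then $\psi(s)=r\kappa^{-1/2}$, and $s^2\ge r\kappa^{1/2}$ by concavity. Hence $L_1(t)\ge\frac12\log_2\kappa$, and the integral in \eqref{eq:C} is finite for $\eps=1$.

Proposition \ref{prop:dual} now gives an admissible $d$ with
\[
\omega^{-1}\big(\|S^*x\|^2/4\big)\le d(x)\le9\|S^*x\|^2
\]
and a proximal sequence with $\|x^k\|\ge1/2$. These bounds imply
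\[
d(-x/6)\le\|S^*x\|^2/4\le\omega(d(x)).
\]
They also show that $0$ is the only minimizer of $d$. So the sequence converges weakly to $0$, but not strongly. \qed

\section{Conclusions}\label{sec:con}

The existence of the essential Lagrange multiplier does not by itself ensure that the classical ALM approximates it in norm. If the constraint set is arbitrary, this is ensured exactly for operators with closed range, even when the objective is quadratic. For equality constraints, it is ensured exactly under condition \eqref{eq:C}. For operators with no large spectral gaps, that condition reduces to the integral test \eqref{eq:D} on the modulus of continuity of the gradient. The same test marks the limit of the evenness criterion for the proximal point algorithm.

\appendix
\section{The proof of Lemma \ref{lem:smooth}}\label{app}

The function $\chi=\omega^{-1}$ is convex, increasing and unbounded, with $\chi(0)=0$ and $\chi(r)\le r$. Hence $\chi$ is $1$-Lipschitz, and $\Gamma(r)=\chi(r)/r$ is nondecreasing. Set $\Gamma(0)=0$. The gradient of $v\mapsto\psi(\|v\|)$ is $F(v)=\Gamma(\|v\|)v$.

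Write $p=\|v\|$ and $q=\|w\|$. Since $\Gamma\le1$,
\[
\|F(v)-F(w)\|^2=(\chi(p)-\chi(q))^2+2\Gamma(p)\Gamma(q)\big(pq-\ip vw\big)\le\|v-w\|^2 .
\]
Since $\max\{p,q\}\ge\|v-w\|/2$,
\[
\begin{aligned}
\ip{F(v)-F(w)}{v-w}&=\frac{\Gamma(p)+\Gamma(q)}2\|v-w\|^2+\frac{\Gamma(p)-\Gamma(q)}2(p^2-q^2)\\
&\ge\|v-w\|\,\chi(\|v-w\|/2).
\end{aligned}
\]

Let $\mu=\eps/2$, and define $H:\cU\to\ell^2$ by $Hv=(\ip{v}{h_l})_l$. By \eqref{eq:bessel}, $\|H\|\le4$. The gradient of the function $\phi$ in \eqref{eq:phi} is
\[
D\phi(v)=H^*(Hv)_++\mu F(\mu v),
\]
which is $17$-Lipschitz. Hence $\phi^*$ is strongly convex with constant $1/17$ (cf.\ \cite[Theorem 18.15]{BC}).

The first term of $D\phi$ is monotone, so the estimate for $F$ gives
\[
\|D\phi(v)-D\phi(w)\|\ge\mu\,\chi(\mu\|v-w\|/2).
\]
By concavity, $\omega(r/\mu)\le\omega(r)/\mu$. Therefore
\begin{equation}\label{eq:inv}
\|v-w\|\le\frac2{\mu^2}\,\omega\big(\|D\phi(v)-D\phi(w)\|\big).
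\end{equation}
Since $\chi$ is unbounded, $\phi(v)/\|v\|\to\infty$ as $\|v\|\to\infty$. So $\phi-\ip{e}{\cdot}$ attains its minimum for every $e\in\cU$. Thus $\phi^*$ is finite and $D\phi$ is onto. By \eqref{eq:inv}, the map $\partial\phi^*=(D\phi)^{-1}$ is single-valued and has the modulus of continuity $8\eps^{-2}\omega$. It follows that $\phi^*$ is Fr\'echet differentiable and satisfies \eqref{eq:class}. Finally, $\phi(0)=0$ and $D\phi(0)=0$ give $\phi^*(0)=0$ and $D\phi^*(0)=0$. \qed

\end{document}
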